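# Envelope theorems on coherence graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which coherence graphs guarantee that a Walley-coherent collection of conditional lower previsions is a lower envelope of coherent linear ones. This is known to hold for finite spaces and for graphs of type A1. We attach to every coherence graph a set of *critical variables*, computable in polynomial time. If these variables are finite, then the envelope theorem holds, Walley's coherence coincides with Williams', and coherence is preserved by pointwise limits. Conversely, assume that every finite space has at least $(4m+1)^{m-1}$ elements, where $m$ is the number of lower previsions. Then one infinite critical variable destroys the last two properties. It also destroys the envelope theorem if every infinite variable has a parent in the graph, or if all the variables are infinite. For the envelope theorem, neither the size condition nor this last condition can be omitted. In particular, when all the spaces are infinite, the envelope theorem holds exactly when the graph is acyclic and any two lower previsions assessing a common variable have the same conditioning variables.

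**Keywords.** Coherence graphs, Walley's and Williams' coherence, lower envelopes, conglomerability, sensitivity analysis.

## 1 Introduction

Take a real parameter $\Theta$, two variables $X,Y$ with finitely many values, and the two models
$$\text{(I)}\quad \underline P_1(\Theta),\ \underline P_2(X|Y,\Theta),\ \underline P_3(Y|X,\Theta);\qquad \text{(II)}\quad \underline P_1(\Theta),\ \underline P_2(X|\Theta),\ \underline P_3(\Theta|X).$$
Assume that each has been found coherent in Walley's sense. A robust Bayesian would like to read each as the lower envelope of a family of coherent precise models. Is this always possible?

Walley [10, Section 8.1] proved such an *envelope theorem* for finite conditioning partitions. He also showed that it can fail for infinite ones [10, Section 6.6]. Miranda and Zaffalon [5, Theorem 5] proved it on arbitrary spaces when the *coherence graph* of the collection is of type A1; see also [6]. Neither positive result covers (I) or (II), since both models condition on $\Theta$ and both graphs have a cycle.

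This suggests a question that, to our knowledge, has not been raised: given a coherence graph, *which variables must be finite* for the envelope theorem to hold?

In Section 3 we extract from the graph a set of *critical variables*. In Section 4 we show that their finiteness is enough, which contains both known envelope theorems. Our main result, Theorem 2, says that it is also necessary, under two assumptions: the finite spaces are large enough, and either every infinite variable is assessed by some member of the collection or all the variables are infinite. The counterexamples are built in Section 5. It follows that the envelope theorem holds for (I), and fails for (II) when $X$ has enough values.

There is a second consequence. Williams' coherence [11] always has an envelope theorem, and it is known to agree with Walley's for finite partitions [8, Section 3.3]. The two theories differ in general because of conglomerability [7]. For large enough finite spaces, and with no other assumption, we show that they agree on a given graph exactly when its critical variables are finite.

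Our constructions borrow three ideas. Local constraints that conflict through a conservation law go back to Tseitin [9], and were applied to marginal problems by Atserias and Kolaitis [1]. Treating null events in successive layers is standard in coherent conditional probability [2]. The final obstruction is a failure of disintegrability in the sense of Dubins [3].

## 2 Coherent lower previsions

We follow [5, 10]. The variables $X_1,\dots,X_n$ take values in spaces $\mathcal X_1,\dots,\mathcal X_n$, with product $\Omega$. We identify a variable with its index, and call it finite or infinite according to its space. A *gamble* is a bounded real function on $\Omega$. A *linear prevision* is the expectation of a finitely additive probability.

A *template* is a list $\underline P_i(X_{O_i}|X_{I_i})$, $i=1,\dots,m$, where $O_i\neq\emptyset$ and $I_i$ are disjoint sets of variables, the *outputs* and *inputs* of member $i$. Put $V_i=O_i\cup I_i$, and let $\mathcal K^i$ be the set of gambles that depend only on $V_i$. An *event of $i$* is a set $\{X_{I_i}=x\}$.

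A *collection* with this template gives, for each $i$ and each event $B$ of $i$, a functional $\underline P_i(\cdot|B)$ on $\mathcal K^i$. We always assume *separate coherence*: this functional is superadditive, positively homogeneous, and at least $\inf_B f$ at $f$. The collection is *linear* if all these functionals are additive. Write
$$G_i(f|B)=\mathbb 1_B\,\bigl(f-\underline P_i(f|B)\bigr),\qquad G_i(f)=f-\underline P_i(f|X_{I_i}).$$

**Definition 1.** A *test* consists of gambles $f_i\in\mathcal K^i$ for $i=1,\dots,m$, an index $i_0$, an event $B_0$ of $i_0$, and a gamble $f_0\in\mathcal K^{i_0}$. Its *list* consists of $(i_0,B_0)$ and all pairs $(i,B)$, with $B$ an event of $i$, such that $f_i\mathbb 1_B\ne0$. Its *gain* is
$$H=\sum_{i=1}^m G_i(f_i)-G_{i_0}(f_0|B_0).$$
The test is *passed* if $\sup_BH\geq0$ for some listed $B$. A collection is *coherent* if it passes all tests, and *Williams coherent* if it passes all tests with a finite list.

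The first notion is [5, Definition 4]. The second is equivalent to [8, Definition 4], because superlinearity lets us merge the gambles attached to the same pair $(i,B)$. We shall use two known facts.

* *Williams' envelope theorem* ([11]; see [8, Section 3.1]). A Williams coherent collection is the lower envelope of the Williams coherent linear collections that dominate it.
* *Separation* [10, Section 3.3]. If every gamble in a convex cone has non-negative supremum, then some linear prevision is non-negative on the cone.

For a fixed template and fixed spaces, we study the following properties.

* **(W)** Every Williams coherent collection is coherent.
* **(L)** If a sequence of coherent collections converges for every $i$, $f$ and $B$, then its limit is coherent.
* **(E)** Every coherent collection is a lower envelope of coherent linear collections.
* **(D)** Every coherent collection is dominated by some coherent linear collection.

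Williams' theorem gives (W) ⇒ (E) ⇒ (D). Also (W) ⇒ (L), because the gains of a test with a finite list converge uniformly along a convergent sequence of collections.

## 3 Clusters and critical variables

The *coherence graph* [5] has an actual node for each variable and a dummy node for each member $i$, with parents $I_i$ and children $O_i$. A graph of this kind is *of type A1* if it is acyclic and each actual node has at most one parent.

For a non-empty set $K$ of members, put
$$V(K)=\bigcup_{i\in K}V_i,\qquad J(K)=\bigcap_{i\in K}I_i,\qquad C(K)=V(K)\setminus J(K).$$
Note that $C(K)$ increases with $K$.

**Definition 2.** The *contraction* of the graph along a partition of the members has one dummy node for each class $K$, with parents $J(K)$ and children $C(K)$. A set $K$ is *linked* if $C(R)\cap V(K\setminus R)\neq\emptyset$ for every non-empty proper subset $R$ of $K$.

If a contraction is of type A1, a topological order numbers its classes so that
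$$C(K_t)\cap V(K_s)=\emptyset\qquad\text{whenever } s<t.\tag{1}$$

**Proposition 1.** *There is a finest partition whose contraction is of type A1. Its classes are linked, and every linked set lies in one of them. It can be computed in polynomial time.*

*Proof.* Start from the singletons. While the contraction is not of type A1, merge two classes with a common child, or all the classes on a cycle. This stops after fewer than $m$ steps.

Each step merges classes $K_1,\dots,K_p$ such that $C(K_s)\cap V(K_{s+1})\ne\emptyset$, with indices modulo $p$. If these classes are linked, so is their union. Indeed, a non-empty proper subset $R$ of the union either splits some $K_s$, or contains some $K_s$ and misses $K_{s+1}$. The monotonicity of $C$ settles both cases. Hence the final classes are linked.

Now let $K$ be linked, and take any partition satisfying (1). Let $K_t$ be the last class that meets $K$, and put $R=K\cap K_t$. Then $C(R)\subseteq C(K_t)$ misses $V(K\setminus R)$, so $R=K$. ∎

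**Definition 3.** The classes of this partition are the *clusters*. A variable is *critical* if it is an input of some, but not all, of the members of a cluster.

**Example 1.** In model (I) the clusters are $\{1\}$ and $\{2,3\}$, and the critical variables are $X$ and $Y$. Model (II) has a single cluster, and both $\Theta$ and $X$ are critical.

In the eleven-variable example of [5, Figure 1], the only cluster with more than one member is $\{1,2,3,5,6,8,9\}$. The critical variables are $X_1,X_2,X_3,X_5,X_6$. Thus $X_8$, a source of contradiction in the sense of [5], is not critical, whereas $X_1$, which is not such a source, is. ♦

**Proposition 2.** *There is no critical variable if and only if the graph is acyclic and any two dummy nodes with a common child have the same parents. Every variable on a cycle is critical.*

*Proof.* Two members with a common output form a linked set, and so do the members on a cycle. Each such set therefore lies in a cluster. A variable on a cycle is an input of one of its members and an output of another, so it is critical. This proves the last assertion and the "only if" part.

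Conversely, under the stated condition, group together the members with equal input sets. The resulting contraction is of type A1, so each cluster lies in one group. ∎

The counterexamples require two further properties of a cluster $K$. Given a set $W$ of variables, call two members of $K$ *$W$-adjacent* if they share a variable outside $W$. This defines the *$W$-components* of $K$.

**Lemma 1.** *For every non-empty proper subset $R$ of a cluster $K$, there is some $i\in R$ such that every $I_i$-component meets $K\setminus R$.*

*Proof.* Let $R$ be a minimal counterexample. Each $i\in R$ then has an $I_i$-component $D_i\subseteq R$. Choose $u\in C(R)\cap V(K\setminus R)$, and put $R'=\{i\in R:u\notin V_i\}$. This is a proper subset of $R$.

If $i\in R$ and $u\notin I_i$, then $D_i\subseteq R'$, since a member involving $u$ is $I_i$-adjacent to a member outside $R$. There is such an $i$, because $u\notin J(R)$, so $R'\neq\emptyset$. Moreover, every $i\in R'$ has $u\notin I_i$. Hence $R'$ is a smaller counterexample. ∎

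**Lemma 2.** *Let $K$ be a cluster, and assume that $U=\{i\in K:v\in I_i\}$ is neither empty nor equal to $K$.*

*(a) There is some $h\in K\setminus U$ such that $K$ is a single $I_h$-component.*

*(b) There are $j\in U$ and $l\in K\setminus U$ that lie in a common $I_j$-component, and also in a common $I_l$-component.*

*Proof.* For $i\notin U$, the set $U$ lies in one $I_i$-component, because its members share $v$. So (a) follows from Lemma 1 with $R=K\setminus U$.

Lemma 1 with $R=U$ gives some $j\in U$ whose own $I_j$-component $D$ meets $K\setminus U$. Applied to $D\setminus U$, it gives some $l\in D\setminus U$ whose own $I_l$-component $D'$ is not contained in $D\setminus U$.

Suppose that $j\notin D'$. Then $D'$ misses $U$, and no variable of $V(D')\setminus I_l$ belongs to $V_j$. The adjacencies that connect $D'$ are therefore also $I_j$-adjacencies. Thus $D'\subseteq D\setminus U$, a contradiction. ∎

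## 4 Coherence graphs as tools to prove envelope theorems

We begin with the positive result, which needs no other assumption on the spaces.

**Theorem 1.** *If all the critical variables are finite, then* (W), (L), (E) *and* (D) *hold.*

The idea is that, once the common inputs of a cluster are fixed, only finitely many of its events remain. The clusters can then be handled one after another.

*Proof.* It suffices to prove (W). Take a Williams coherent collection and any test. Number the clusters as in (1), and write $H=\sum_tH_t$, where $H_t$ collects the terms belonging to $K_t$. The gamble $H_t$ depends only on $V(K_t)$.

Consider a slice $\Sigma=\{X_{J(K_t)}=x\}$. It is a finite union of events of each $i\in K_t$, because the variables in $I_i\setminus J(K_t)$ are critical. If $\Sigma$ contains no listed event of a member of $K_t$, then $H_t=0$ on $\Sigma$. Otherwise, $\mathbb 1_\Sigma H_t$ is the gain of a test with a finite list. (If the term with $f_0$ does not occur in it, use $f_0=0$ on one of the listed events.) Hence $\sup_BH_t\ge0$ for some listed $B\subseteq\Sigma$ belonging to a member of $K_t$. In both cases $\sup_\Sigma H_t\geq 0$.

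Let $K_t$ be the first cluster with a listed pair, so that $H_s=0$ for $s<t$. Choose a listed event $B$ of a member of $K_t$ with $\sup_BH_t\geq0$. Given $\varepsilon>0$, take a point of $B$ where $H_t>-\varepsilon$. For $s=t+1,t+2,\dots$ in turn, change the coordinates in $C(K_s)$ so that $H_s>-\varepsilon$. By (1), these changes affect neither the earlier terms nor membership of $B$. Hence $\sup_BH\geq-m\varepsilon$, and the test is passed. ∎

A graph of type A1 has no critical variable, and every critical variable is an input. So Theorem 1 contains the two envelope theorems recalled in the Introduction. Our main result is its converse.

**Theorem 2.** *Assume that every finite space has at least $(4m+1)^{m-1}$ elements.*

*(a) Each of* (W) *and* (L) *holds if and only if all the critical variables are finite.*

*(b) Assume moreover that every infinite variable has a parent, or that all the variables are infinite. Then each of* (E) *and* (D) *holds if and only if all the critical variables are finite.*

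**Corollary 1.** *If all the spaces are infinite, then each of* (W), (L), (E) *and* (D) *holds if and only if the graph is acyclic and any two dummy nodes with a common child have the same parents.*

Theorem 2 rests on the next two propositions, proved in Section 5.

**Proposition 3.** *Assume that every finite space has at least $(4m+1)^{m-1}$ elements, and let $v$ be an infinite critical variable. Then* (L) *fails. If $v$ has a parent, then* (D) *fails too.*

**Proposition 4.** *If two members $j,l$ have a common infinite output, and $I_j\setminus I_l$ contains an infinite variable, then* (D) *fails.*

*Proof of Theorem 2 and Corollary 1.* Theorem 1 and Proposition 3 give (a), and also (b) when every infinite variable has a parent. Assume that all the variables are infinite and that one is critical. By Proposition 2, either there is a cycle, whose variables are critical and have parents, or two members with different inputs have a common output. Proposition 3 covers the first case, and Proposition 4 the second. The corollary follows from Proposition 2. ∎

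Neither assumption in Theorem 2(b) can be omitted.

**Example 2.** Let $X$ be infinite and $Y$ finite, and consider the templates
$$T=\{\underline P_1(Y),\underline P_2(Y|X)\},\qquad T'=T\cup\{\underline P_3(X)\}.$$
In both, $X$ is critical. Yet (E) holds for $T$, where $X$ has no parent. It also holds for $T'$ when $Y$ is binary.

To see this, note first that a linear collection is coherent if its unconditional members are marginals of $f\mapsto\mu(P_2(f|X))$ for some linear prevision $\mu$ on $X$. Indeed, this joint vanishes on every gain, which settles the tests that list $\Omega$. The other tests involve $P_2$ alone.

Now take a coherent collection, and fix $i_0,B_0,f_0$. We construct a dominating coherent linear collection that agrees with it at $f_0$ given $B_0$. By separation, some linear prevision $Q$ is non-negative on every $G_i(f)$ and on $-G_{i_0}(f_0|B_0)$. Use its marginals as the unconditional members.

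Let $M_x$ be the compact convex set of mass functions dominating $\underline P_2(\cdot|x)$. Fix $x_0$, with $B_0=\{X=x_0\}$ if $i_0=2$. If $Q(X=x_0)>0$, put $q_{x_0}=Q(\cdot|x_0)$. Otherwise choose $q_{x_0}\in M_{x_0}$, attaining $\underline P_2(f_0|x_0)$ if $i_0=2$. If $Q(X=x_0)=1$, the other $q_x\in M_x$ are arbitrary. If not, the $Y$-marginal $p$ of $Q(\cdot|X\ne x_0)$ satisfies
$$p(g)\geq Q\bigl(\underline P_2(g|X)\,\big|\,X\neq x_0\bigr)\quad\text{for every gamble } g \text{ on } Y.$$

For binary $Y$, the sets $M_x$ are intervals, and $p$ lies between the averages of their endpoints. A common convex combination of the endpoints gives $q_x\in M_x$, $x\ne x_0$, with average $p$. Take $\mu$ to be the $X$-marginal of $Q$.

For $T$, the inequality and Carathéodory's theorem express $p$ as a finite convex combination of points in the closure of $\bigcup_{x\ne x_0}M_x$. Each such point lies in some $M_x$, or is a limit of points taken from the $M_x$ along a sequence of distinct $x$. Merge the points assigned to the same $M_x$, and thin the sequences so that no $x$ is used twice. This gives $q_x\in M_x$ whose closed convex hull contains $P_1$, so a suitable $\mu$ exists. ♦

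## 5 Construction of the counterexamples

### 5.1 Two tools

The first lemma will prove that our collections are coherent. The second will prove that they have no coherent linear dominating collection.

**Lemma 3.** *Fix $S\subseteq\Omega$ and a well-order of $\Omega$, and call an event* live *if it meets $S$. Assume that $\underline P_i(\cdot|B)$ is evaluation at the first point of $B$ whenever $B$ is not live. Then a test is passed if no listed event is live. It is also passed if some linear prevision $Q$ satisfies $Q(H)\geq0$ and $Q(B)>0$ for a listed $B$.*

*Proof.* The first point of the union of the listed events is the first point of every listed event that contains it. If none of them is live, $H$ vanishes at this point. For the second claim, the gain of a failed test is non-positive everywhere and has negative supremum on $B$. So $Q(B)>0$ would give $Q(H)<0$. ∎

**Lemma 4.** *Take a coherent collection and a non-empty set $K$ of members. Let $\Omega_0$ be obtained by fixing the values of all the variables outside $C(K)$. Then there is a linear prevision $P$ on $\Omega_0$ such that*
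$$P(f)\geq P\bigl(\underline P_i(f|X_{I_i})\bigr)\qquad\text{for all } i\in K,\ f\in\mathcal K^i.\tag{2}$$
*Equality holds if the collection is linear.*

*Proof.* Multiply gambles $f_i$, $i\in K$, by the indicator of the fixed value of $X_{J(K)}$, and apply coherence with $f_0=0$. Since $\sum_{i\in K}G_i(f_i)$ depends only on $V(K)$, its supremum on $\Omega_0$ is non-negative. By superlinearity, the same holds for positive combinations of such sums. Now apply separation. In the linear case, apply (2) to $f$ and $-f$. ∎

### 5.2 Flows and rules

Assume the hypotheses of Proposition 3. Let $K$ be a cluster in which $v$ is an input of some, but not all, members. Write $C=C(K)$, and take $h,j,l$ from Lemma 2. Fix base values for the variables outside $C$, which defines $\Omega_0$.

We shall make $j$ send a message $a\in\{1,2,3\}$ to $l$. Member $j$ will constrain the law of $a$ given $v$, while $l$ will prescribe its overall law. The main difficulty is to prevent a linear collection from exploiting the other inputs of $j$.

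**Flows.** Let $N=4m+1$. For $u\in C$, let $F_u$ be the set of vectors $y_u=(y_{iu})$, indexed by the $i\in K$ with $u\in V_i$, whose entries lie in $\mathbb Z_N$ and sum to zero. Then $|F_u|\leq N^{m-1}$. A *flow* is an element $y$ of $\prod_{u\in C}F_u$. Its *charge* at $i\in K$ is
$$\sigma_i=\sum_{u\in V_i\cap C}y_{iu}.$$
The charges sum to zero. Let $\Phi$ be the group of flows whose charges are all zero, and $\Phi'$ the subgroup of those that vanish on $I_j$.

If two members share $u$, we can transfer any charge between them by altering $y_u$ alone. Hence, for each $i\in K$:

> (∗) Charge can be transferred freely within each $I_i$-component without altering the flow on $I_i$.

By Lemma 2(b), there are flows $\pi$ and $\rho$ with charge $1$ at $j$, $-1$ at $l$ and $0$ elsewhere, such that $\pi$ vanishes on $I_j$ and $\rho$ vanishes on $I_l$.

**Encoding.** For $u\in C\setminus\{v\}$, identify $F_u$ with a subset of $\mathcal X_u$. With $\mathbb N=\{1,2,\dots\}$, identify
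$$\mathbb N\times\{0,1\}\times\Phi\times F_v$$
with a subset of $\mathcal X_v$. Its first three coordinates form the *label* $e=(r,b,c)$. All other values of the variables in $C$ are called *stray*. Every point of $\Omega$ now determines a flow $y$, with $y_u=0$ at stray values.

A member $i\in K$ is *alarmed* at a point if one of its inputs is stray. Member $j$ is also alarmed if it has no stray input but $y$ differs from $c$ on $I_j\cap C$. A point *obeys rule $i$* if no output of $i$ is stray and
$$\sigma_i\in\begin{cases}\{4\}&\text{if } i \text{ is alarmed},\\ \{1,2,3\}&\text{if } i=j \text{ is not alarmed},\\ \{-1,-2,-3\}&\text{if } i=l \text{ is not alarmed},\\ \{0\}&\text{otherwise.}\end{cases}$$
Rule $i$ depends only on $V_i$. Let $S$ be the set of points of $\Omega_0$ that obey all the rules. As in Lemma 3, an event is live if it meets $S$.

No member is alarmed at a point of $S$. Otherwise the integers displayed above would have a sum between $1$ and $4m$, which is not zero modulo $N$. Consequently, $S$ is parametrised bijectively by
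$$(r,b,c,d,a)\in\mathbb N\times\{0,1\}\times\Phi\times\Phi'\times\{1,2,3\},\qquad y=c+d+a\pi.$$
On $S$ we have $\sigma_j=a=-\sigma_l$. Let $S_e$ be the finite set of points of $S$ with label $e$. We need two observations.

1. An event of $j$ that meets $\Omega_0$, and on which $j$ is not alarmed, is live: take $y=c+\pi$. There is exactly one such event $B_e$ for each label $e$, and $B_e\cap S=S_e$.
2. An event of $h$ that meets $\Omega_0$ and has no stray input is live. Indeed, by (∗) and Lemma 2(a), its values extend to a flow $y$ with the same charges as $\pi$. Since $v\notin I_h$, we are free to choose $c=y-\pi$.

**Lemma 5.** *There is a well-order of $\Omega$ with the following property. If $i\in K$, and $B$ is an event of $i$ that meets $\Omega_0$ but is not live, then the first point of $B$ obeys rule $i$.*

*Proof.* Let $\mathcal E$ be any non-empty family of such pairs $(i,B)$. We claim that some point $\omega$ lies in one of their events and obeys rule $i$ for every $(i,B)\in\mathcal E$ with $\omega\in B$.

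The *stray part* of a pair $(i,B)$ is the partial assignment formed by the stray values that $B$ gives to inputs of $i$. Choose a stray part $\xi$ occurring in $\mathcal E$ with as few variables as possible. Let $R$ be the set of members that have a pair in $\mathcal E$ with stray part $\xi$. Then $R\neq K$. For $\xi\neq\emptyset$, this is because no variable of $C$ is an input of every member of $K$. For $\xi=\emptyset$, observation 2 gives $h\notin R$.

Take $i\in R$ from Lemma 1, and a pair $(i,B)\in\mathcal E$ with stray part $\xi$. By (∗), there is a point $\omega\in B\cap\Omega_0$ whose stray values are exactly $\xi$, and which has any charges we like on $R$. If $\xi\neq\emptyset$, make all these charges $4$. If $\xi=\emptyset$, make them $4$ at $j$, $-1$ at $l$, and $0$ at the other members, as far as these belong to $R$.

Let $(i',B')\in\mathcal E$ with $\omega\in B'$. Its stray part is a restriction of $\xi$, so it equals $\xi$ by minimality. Thus $i'\in R$, and no output of $i'$ is stray. If $\xi\neq\emptyset$, then $i'$ is alarmed. If $\xi=\emptyset$, then $i'$ is alarmed exactly when $i'=j$, by observation 1. In every case $\omega$ obeys rule $i'$, which proves the claim.

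Start with the family of all the pairs in the statement. By transfinite recursion, choose a point as in the claim and delete the pairs whose events contain it, until no pair remains. Order the chosen points as they were chosen, and put the rest of $\Omega$ after them in any well-order. ∎

### 5.3 A family of coherent collections

For each $r\in\mathbb N$, let $M_r$ be a finite non-empty set of mass functions on $\{1,2,3\}$, with all masses at least $1/6$. Let $\mu$ be a linear prevision on the set of pairs $(r,q)$ with $q\in M_r$.

Let $L_{e,q}$ be the probability on $S_e$ under which $d$ is uniform on $\Phi'$ and $a$ is independent of $d$, with law $q$. For $b\in\{0,1\}$, define
$$Q_b(f)=\mu\Bigl[(r,q)\mapsto\frac1{|\Phi|}\sum_{c\in\Phi}L_{(r,b,c),q}(f)\Bigr].$$

We now specify every member $i$ of the template, whether or not it belongs to $K$.

* If $B$ is not live, $\underline P_i(\cdot|B)$ is evaluation at the first point of $B$ in the order of Lemma 5.
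* If $B$ is live and $v\in I_i$, then $B$ determines a label $e=(r,b,c)$. Put $\underline P_i(f|B)=\min_{q\in M_r}L_{e,q}(f|B)$.
* If $B$ is live and $v\notin I_i$, put $\underline P_i(f|B)=\min_{b}Q_b(f|B)$.

The conditioning probabilities are positive. In the second case, $L_{e,q}$ has full support on $S_e$. In the third, $B$ does not restrict $r$ or $b$, and the masses of $q$ are uniformly bounded below. A member with $v\notin I_i$ has only finitely many live events.

**Lemma 6.** *This collection is coherent.*

*Proof.* If $v\in I_i$, then $L_{e,q}(G_i(f))\geq0$ for every $e=(r,b,c)$ and $q\in M_r$, by summing over the finitely many events of $i$ that meet $S_e$. Hence $Q_b(G_i(f))\geq0$ for both values of $b$. If $v\notin I_i$, the latter inequality follows by summing over the live events of $i$.

By Lemma 3, we need only consider a test that lists a live event.

Suppose first that it lists a live event $B$ of a member with $v\notin I_i$. We can choose $b$ so that $Q_b(G_{i_0}(f_0|B_0))=0$, as follows. If $B_0$ is not live, either value works. If $B_0$ is live and $v\notin I_{i_0}$, take a value attaining the minimum for $f_0$. If $B_0$ is live and $v\in I_{i_0}$, take the value opposite to the bit in its label, so that $Q_b(B_0)=0$. Then $Q_b(H)\geq0$ and $Q_b(B)>0$.

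Otherwise, the terms of the members with $v\notin I_i$ vanish on $S$. Choose a listed live event $B$, taking $B_0$ if it is live, and let $e=(r,b,c)$ be its label. Choose $q\in M_r$, attaining the minimum for $f_0$ if $B_0$ is live. Then $L_{e,q}(H)\geq0$ and $L_{e,q}(B)>0$.

In both cases, Lemma 3 applies. ∎

We record three properties of the collection.

* **(P1)** For $i\in K$, rule $i$ has lower probability one given every event of $i$ that meets $\Omega_0$. This follows from Lemma 5 and the definition of $S$.
* **(P2)** Given $B_e$, with $e=(r,b,c)$, member $j$ models $\sigma_j$ by the lower envelope of $M_r$.
* **(P3)** Given any of its live events, member $l$ assigns to $-\sigma_l$ the precise law $\bar q$, where $\bar q(t)=\mu[(r,q)\mapsto q(t)]$.

To verify (P3), fix $r,b,q$ and let $c$ be uniform. Given $a$, the flow $y$ is then uniform on $\Phi+a\pi=\Phi+a\rho$. Since $\rho$ vanishes on $I_l$, the law of $X_{I_l}$ does not depend on $a$, $r$ or $q$.

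### 5.4 Proof of Proposition 3

Put $\alpha=(\frac12,\frac16,\frac13)$ and $\beta=(\frac16,\frac12,\frac13)$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Failure of (L).** For $s\in\mathbb N$, take $M_r=\{\alpha\}$ for $r\leq s$ and $M_r=\{\beta\}$ for $r>s$. Take $\mu(g)=\lim_{r\to\mathcal U}g(r,\beta)$. By Lemma 6, this gives a sequence of coherent collections. Each value $\underline P_i(f|B)$ is eventually constant in $s$, so the sequence converges.

The limit satisfies (P1). In it, $j$ assigns the law $\alpha$ to $a$ on every live event, and $l$ assigns the law $\beta$. If it were coherent, Lemma 4 would give a linear prevision $P$ with $P(S)=1$ and
$$P(a=1)\geq\tfrac12,\qquad P(a=2)\geq\tfrac12,\qquad P(a=3)\geq\tfrac13.$$
This is impossible.

**Failure of (D).** Let $k$ be a parent of $v$. Then $v$ is a child both of $K$ and of the cluster of $k$, so $k\in K$. Take
$$M_r=\{\alpha,\beta_r\},\qquad \beta_r=\beta+\tfrac1{4r}(0,-1,1),$$
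$$\mu(g)=\tfrac12\sum_{r\ge1}2^{-r}g(r,\alpha)+\tfrac12\lim_{r\to\mathcal U}g(r,\beta_r).$$
The collection is coherent by Lemma 6, and $\bar q=(\frac13,\frac13,\frac13)$.

Suppose that a coherent linear collection dominates it, and take $P$ from Lemma 4. By (P1), $P(S)=1$. By (P3), $a$ is uniform under $P$.

Let $q_e$ be the law of $\sigma_j$ under $P_j(\cdot|B_e)$. By (P2), it lies on the segment between $\alpha$ and $\beta_r$. Equality in (2) gives
$$P\bigl(e\mapsto q_e(t)\bigr)=P(a=t)=\tfrac13,\qquad t=1,2,3.\tag{3}$$
Now $q_e(3)\geq\frac13$ for every $e$, with equality only if $q_e=\alpha$. So (3) implies
$$q_e=\alpha\quad\text{whenever } P(S_e)>0.\tag{4}$$

Put $S_{b,c}=\bigcup_rS_{(r,b,c)}$. We claim that
$$P(S_{(r,b,c)})\geq2^{-r-2}P(S_{b,c}).\tag{5}$$
Let $B$ be a live event of $k$, and let $A$ be the set of pairs $(d,a)$ for which the point $(r,b,c,d,a)$ lies in $B$. Since $v\notin I_k$, the set $A$ does not depend on $r$. With $\kappa=(|\Phi||\Phi'|)^{-1}$,
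$$Q_b(B\cap S_{(r,b,c)})=2^{-r-1}\kappa\sum_{(d,a)\in A}\alpha(a)\ \geq\ 2^{-r-2}\kappa\,\frac{|A|}3=2^{-r-2}Q_b(B\cap S_{b,c}).$$
Under $Q_{1-b}$, both events have probability zero. On $S$, the gamble $\mathbb 1_{S_{(r,b,c)}}-2^{-r-2}\mathbb 1_{S_{b,c}}$ coincides with a function of $X_v$. This function belongs to $\mathcal K^k$, and we have just shown that its lower prevision is non-negative on every live event of $k$. Hence (2) gives (5).

By (4) and (5), if $P(S_{b,c})>0$, then $q_{(r,b,c)}=\alpha$ for *every* $r$. There are only finitely many pairs $(b,c)$, so $q_e=\alpha$ outside a set of probability zero. Therefore $P(e\mapsto q_e(1))=\frac12$, which contradicts (3). ∎

### 5.5 Proof of Proposition 4

Let $w$ be the common infinite output, and let $v\in I_j\setminus I_l$ be infinite. Put $Y_r=\{(r,s):1\leq s\leq r\}$ and $Y=\bigcup_rY_r$. Identify $\mathbb N$ with a subset of $\mathcal X_v$. Identify $Y$, together with two further values $p,p'$, with a subset of $\mathcal X_w$. Fix base values for the other variables.

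Let $S$ consist of the points with $X_v=r$ and $X_w\in Y_r$ for some $r$, and with all the other variables at their base values. We identify $S$ with $Y$.

Call a subset of $Y$ *thin* if it has at most one point in each $Y_r$. Finitely many thin sets cannot cover $Y$. So there is a $\{0,1\}$-valued finitely additive probability $Q$ on $S$ that vanishes on all thin sets, and hence on all finite sets.

In this proof, a value of $v$ is *stray* if it is outside $\mathbb N$, and a value of a variable other than $v,w$ is stray if it is not the base value. Call a point *marked* if either some input of $j$ is stray and $X_w=p$, or no input of $j$ is stray and $X_w=p'$. Well-order $\Omega$ by the number of stray coordinates, putting marked points first among those with the same number.

**The collection.** Use first points on the events that are not live. If $v,w\notin I_i$, the only live event of $i$ contains $S$, and we assess $Q$ on it. For any other member, each live event $B$ meets $S$ in a finite set, and we put $\underline P_i(f|B)=\min_{B\cap S}f$.

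For members of the first kind, $Q(G_i(f))=0$. For those of the second kind, $G_i(f)\geq0$ on $S$. Moreover, $Q(G_{i_0}(f_0|B_0))=0$ in every test, since $B_0$ contains $S$ or is $Q$-null. So a test that lists an event containing $S$ is passed by Lemma 3.

For any other test that lists a live event, apply Lemma 3 to the point mass at a point of $S$ in a listed event. If $B_0$ is live, choose this point to minimise $f_0$ on $B_0\cap S$. The remaining tests list no live event. Thus the collection is coherent.

**No dominating linear collection.** Suppose that a coherent linear collection dominates it. Apply Lemma 4 to $K=\{j,l\}$ and the base values, obtaining $\Omega_0$ and $P$.

An event of $j$ that is not live has a stray input, so its first point has $X_w=p$. An event of $l$ that meets $\Omega_0$ and is not live has stray inputs only in $I_l\setminus I_j$, so its first point has $X_w=p'$.

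Thus $j$ always excludes the value $p'$, and $l$ always excludes $p$ on the events that meet $\Omega_0$. By (2), both values have $P$-probability zero. Using (2) again, the union of the non-live events of $j$ is $P$-null, and the same holds for $l$.

Given its live event with $X_v=r$, the linear member $j$ assigns to $X_w$ a mass function $q_r$ on $Y_r$. Comparing $l$ and $j$ through (2), we obtain
$$Q(A)=P(X_w\in A)\leq\sup_r q_r(A)\qquad\text{for all } A\subseteq Y.$$
Split each $Y_r$ into a median of $q_r$, the points below it, and the points above it. This partitions $Y$ into a thin set and two sets $A$ with $\sup_rq_r(A)\leq\frac12$. Since $Q$ is $\{0,1\}$-valued, all three sets are $Q$-null, a contradiction. ∎

## 6 Discussion

The finite case and the A1 case are two instances of one condition: the critical variables must be finite. Under the assumptions of Theorem 2(b), this condition is exact, and the alternatives are far apart. Either Walley's coherence coincides with Williams' on the template, or some coherent collection is dominated by no coherent linear one. No such template guarantees domination without also guaranteeing the whole envelope representation.

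For the modeller, an infinite variable is harmless when the interacting assessments all condition on it, as in model (I), or when none of them does. Trouble arises when some of them condition on it and others do not. This already happens with a prior, a likelihood and a posterior, as in model (II), even though the sample space is finite.

Two cases are not settled here. The first concerns small finite spaces: we have not optimised the bound $(4m+1)^{m-1}$, and Example 2 shows that binary variables can behave differently. The second concerns (E) and (D) when finite variables are present and all the infinite critical variables lack parents. Proposition 4 and Example 2 show that both answers occur there, although Theorem 2(a) still decides (W) and (L) for large finite spaces. It would also be interesting to carry out the same classification for the conglomerable coherence of [7], and for the convergence of the iterated extensions studied in [4].
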